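# PERTURB, THEN ALLOCATE: REPLACING THE AMBIENT DIMENSION IN SHARED RELEASE FOR CLIENT-LEVEL DIFFERENTIALLY PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared release lets federated clients upload $k$ numbers per round instead of $d$. Under client-level differential privacy (DP), it is also meant to reduce the error caused by noise. The convergence theorem of FedEASE does not establish this reduction: once clipping is controlled, its privacy error is of order $\sqrt d/(N\varepsilon)$ for $N$ clients. We propose FedPTA, which perturbs a shared sketch and selects the update support afterwards. Let $D\le d$ be the statistical dimension of a family of allocations, such as block supports or low rank updates. Let $\tau$ be the distance from the global gradient to that family. With $T$ rounds and $K$ clients per round, FedPTA attains

$$\mathbb E\|\nabla F(\hat w)\|^2\lesssim \mathbb E\,\tau(\hat w)^2+\frac{1+D/k}{T}+\Big(\frac{1+D/k}{KT}\Big)^{2/3}+\Big(\frac{\sqrt D}{N\varepsilon}\Big)^{4/3}$$

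in the usual amplification regime, omitting logarithms and regularity constants. The variance-reduced rate therefore holds with $D$ in place of $d$, even when client gradients are dense and the best support keeps changing. For wide blocks and low rank updates, we also show that the residual, round, and privacy terms are optimal, up to logarithms, among adaptive Gaussian release protocols.

## 1 INTRODUCTION

In federated learning (FL), a server fits a model from the updates of many clients. Client-level DP hides each client's whole dataset by clipping updates and perturbing their average (McMahan et al., 2018). Both the upload and the noise energy grow with the number of released values.

FedEASE (Anonymous, 2027) limits this number by sampling a shared support of about $k$ coordinates before updates form. Its convergence bound, Theorem 5.3, contains a clipping bias and a noise term proportional to $k$. Under its calibration, the noise and initialization terms sum to at least order $\sqrt k/(N\varepsilon)$ times the normalized clipping radius. However, its inclusion probabilities stay within a factor $e$ of uniform, so marginal correction inflates the root mean square update norm by order $\sqrt{d/k}$. A radius at that scale restores the error $\sqrt d/(N\varepsilon)$.

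Two lines of work improve on this rate. **Private variance reduction** raises the exponent to $4/3$, but retains $d$. **Structured private optimization** replaces $d$, but has a smaller exponent. Table 1 compares them.

**Table 1:** Privacy error in squared gradient norm. Logarithms and regularity constants are omitted, and $N$ counts privacy units.

| Result | Additional requirement | Error |
|---|---|---|
| FedEASE | none | $\sqrt d/(N\varepsilon)$ |
| Arora et al. (2023); Murata & Suzuki (2023) | full dimensional release | $(\sqrt d/(N\varepsilon))^{4/3}$ |
| Lowy et al. (2024) | bounded minimizer, exponential time | $(d^{2/3}/(N\varepsilon))^{2}$ |
| Zhang et al. (2024) | Hessian effective rank $r$ | $\sqrt r/(N\varepsilon)$ |
| Ghazi et al. (2024) | all individual gradients $s$-sparse | $(\sqrt s/(N\varepsilon))^{1/2}$ |
| **Theorem 5.2** | none | $\tau^2+(\sqrt D/(N\varepsilon))^{4/3}$ |

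Obtaining both gains from $k$ values per round raises three challenges. First, the useful support belongs to the average gradient, so no client need know it. Second, sketching errors accumulate when gradient differences are summed. Third, the residual at a few reused checkpoints may far exceed its average along the trajectory.

We address these challenges with **FedPTA** (**P**erturb, **T**hen **A**llocate). Our contributions are the following.

- We prove a convergence bound in which $D$ replaces $d$ in both the privacy error and the number of rounds. It has no clipping bias term and needs no heterogeneity assumption beyond bounded gradients.
- We show that structure is needed only for the global gradient, and only on average along the trajectory. The residual has coefficient $1+\gamma$, at a cost of $\gamma^{-1/2}$ in the round term.
- We complement the bound with lower bounds that allow arbitrary adaptive allocation and local training.

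## 2 RELATED WORK

### 2.1 Private Nonconvex Optimization

Gradient difference estimators such as SPIDER (Fang et al., 2018) underlie the $4/3$ exponent of Tran & Cutkosky (2022), Arora et al. (2023), and Murata & Suzuki (2023). We borrow from this work the calibration of noise to the distance between iterates. Dyadic trees of differences appear in Asi et al. (2021) and Arora et al. (2023). When $D=d$, our privacy term recovers the known rate. Its improvement concerns $D\ll d$.

### 2.2 Sparse and Low-Dimensional Private Release

FetchSGD extracts large coordinates from aggregated sketches (Rothchild et al., 2020). Chen et al. (2022) study compressed private mean estimation under secure aggregation. DPZero (Zhang et al., 2024) and the Sketched Gaussian Mechanism (Li et al., 2025) obtain nearly dimension-free bounds from conditions on the Hessian spectrum. Those conditions are incomparable with a small residual. As in DPZero, we clip after projecting. Our decoder is a two-step form of iterative hard thresholding (Blumensath & Davies, 2009), analyzed through Gaussian width (Chandrasekaran et al., 2012).

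### 2.3 Lower Bounds

Our hard instances use hidden chains (Carmon et al., 2020), rarely observed links (Arjevani et al., 2023), and alternation between machines (Arjevani & Shamir, 2015). Nested paths appear in recent fixed dimensional bounds (arXiv:2612.39689; arXiv:2612.42959). Zhang et al. (2026) force repeated estimation of hidden directions in zeroth-order optimization. Arora et al. (2023) give an informal argument that their exponent is a barrier for private gradient methods.

## 3 PRELIMINARIES

### 3.1 Federated Learning

The objective is $F=N^{-1}\sum_{i=1}^NF_i$ on $\mathbb R^d$, with $N\ge2$. Every round draws a fresh uniform cohort of $K$ distinct clients. Put $q=K/N$ and $\chi_K=(N-K)/(K(N-1))\le1/K$. Unmarked norms are Euclidean, and $c,C,\lesssim$ refer to absolute constants.

**Assumption 3.1.** Each $F_i$ is $L$-smooth, $\|\nabla F_i\|\le G$ everywhere, and $F(w^0)-\inf F\le\Delta$. The bounds $L,G,\Delta>0$ are public.

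These conditions follow from Assumptions C.1–C.3 of FedEASE, imposed at all points. Our clients evaluate full local gradients, which takes at most two passes over their data per round.

### 3.2 Client-Level Differential Privacy

Adjacent inputs differ in one client's dataset. A mechanism is $(\varepsilon,\delta)$-DP if its laws $P,P'$ on adjacent inputs obey $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. Put $\Lambda=\log(1/\delta)$ and assume $0<\varepsilon\le\Lambda$. Rényi DP (RDP) bounds of order $\beta$ add under adaptive composition. A total of $\varepsilon'$ implies $(\varepsilon'+\Lambda/(\beta-1),\delta)$-DP (Mironov, 2017).

### 3.3 Threat Model

We retain the threat model of FedEASE. The observer sees public randomness, noisy aggregates, and models. Cohorts and individual messages are hidden.

**Definition 3.2 (Shared Release Protocol).** In each of $T$ rounds, every sampled client makes at most $Q\ge1$ adaptive value and gradient queries to its own loss. It then computes any message in $\mathbb R^k$ of norm at most $C_t$. It may use earlier releases, local state, and public or private randomness. The release is the cohort mean plus $\mathcal N(0,(2\sigma_tC_t/K)^2I_k)$. The radii $C_t$ and the output depend only on preceding releases and public randomness. The multipliers $\sigma_t$ are fixed in advance, and the protocol's *budget* is $\varrho=\sum_tq^2/\sigma_t^2$.

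The calibrations in Theorem 5.1 of FedEASE and in this paper both give $\varrho\lesssim\varepsilon^2/\Lambda$.

## 4 METHOD

### 4.1 Allocation Families

An *allocation family* is a closed union $\mathcal C\ne\{0\}$ of linear subspaces of $\mathbb R^d$. Let $\Pi_{\mathcal C}$ be a measurable nearest point map, and define the seminorm $\|v\|_{\mathcal C}=\sup\{\langle a,v\rangle:a\in\mathcal C,\|a\|\le1\}$. Projecting onto each line in $\mathcal C$ gives

$$\langle v,\Pi_{\mathcal C}v\rangle=\|\Pi_{\mathcal C}v\|^2=\|v\|_{\mathcal C}^2=\|v\|^2-\operatorname{dist}(v,\mathcal C)^2.\tag{1}$$

Let $\mathcal C_2=\overline{\mathcal C+\mathcal C}$, $\mathcal C_4=\overline{\mathcal C_2+\mathcal C_2}$, and $\|\cdot\|_*=\|\cdot\|_{\mathcal C_4}$. For $Z\sim\mathcal N(0,I_d)$, define

$$D=\mathbb E\|Z\|_*^2\in[1,d],\qquad \omega=1+D/k,\qquad \tau(w)=\operatorname{dist}(\nabla F(w),\mathcal C).$$

There are three main examples.

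- **Block supports.** For vectors supported on $s$ of $B$ public blocks of size $m$, we have $D\le16s(m+\log(eB/s))$. Indeed, $\|Z\|_*^2\le4\|Z\|_{\mathcal C}^2$ and $\mathbb Ee^{\|Z\|_{\mathcal C}^2/4}\le\binom Bs2^{sm/2}$, so Jensen's inequality applies.
- **Low rank updates.** For $d_1\times d_2$ matrices of rank at most $r$, we have $D\le4r\,\mathbb E\|Z\|_{\rm op}^2\lesssim r(d_1+d_2)$.
- **No structure.** For $\mathcal C=\mathbb R^d$, we have $D=d$ and $\tau=0$.

FedEASE uses $m\approx B\approx\sqrt d$ and $k\approx sm$. At that upload budget, $D\asymp k$ and $\omega=O(1)$.

### 4.2 Shared Perturbation Space

Suppose the clients hold vectors $x_i$ with a public norm bound $b$. A round draws a public matrix $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. For cohort $\mathcal S$ and noise multiplier $\sigma$, it releases

$$y=\frac1K\sum_{i\in\mathcal S}\operatorname{Clip}_{\kappa b}(Ax_i)+z,\qquad z\sim\mathcal N(0,\nu^2I_k),\qquad\nu=\frac{2\sigma\kappa b}{K}.\tag{2}$$

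Here $\operatorname{Clip}_a$ projects onto the ball of radius $a$, and $\kappa=1+\sqrt{6\log(KT)/k}$.

### 4.3 Residual Corrected Estimates

From a batch of $n$ rounds and a reference vector $v$, the server forms

$$\operatorname{Dec}(v)=v+\frac1n\sum_{r=1}^nA_r^\top(y_r-A_rv).$$

Two independent batches give

$$\hat x=\operatorname{Dec}_2\big(\Pi_{\mathcal C_2}\operatorname{Dec}_1(0)\big).\tag{3}$$

The first batch locates the structured part of the mean. The sketching error of the second depends only on what remains.

### 4.4 Dyadic Gradient Tracking

FedPTA takes $S$ model steps in epochs of length $2^H$, where $2^H$ divides $S$. The *level* $\ell(t)$ of step $t\in\{0,\dots,S-1\}$ is the largest $\ell\le H$ with $2^\ell\mid t$.

- If $\ell(t)=H$, set $x_i^t=\nabla F_i(w^t)$, $b_t=G$, and $v^t=\hat x^t$.
- Otherwise, let $t^-=t-2^{\ell(t)}$. Set $x_i^t=\nabla F_i(w^t)-\nabla F_i(w^{t^-})$, $b_t=L\|w^t-w^{t^-}\|$, and $v^t=v^{t^-}+\hat x^t$.

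Put $h=1+\log_2T$, $R=\lfloor T/(2hS)\rfloor$, and $\beta=1+2\Lambda/\varepsilon$. At level $\ell$, the estimate $\hat x^t$ is (3) with

$$n=2^\ell R,\qquad \sigma_\ell^2=2^{(H-\ell)/2}\beta\Big(2+\frac{350q^2T}{h\varepsilon}\Big).\tag{4}$$

The server then allocates the update:

$$w^{t+1}=w^t-L^{-1}\Pi_{\mathcal C}v^t.\tag{5}$$

Each of the $H+1\le h$ levels uses at most $2SR\le T/h$ rounds. The output $\hat w$ is uniform on $w^0,\dots,w^{S-1}$. Appendix A specifies $S$ and $H$.

## 5 THEORETICAL ANALYSIS

### 5.1 Client-Level Privacy Guarantee

**Theorem 5.1.** *The transcript of FedPTA is client-level $(\varepsilon,\delta)$-DP, whether or not Assumption 3.1 holds.*

Appendix B.1 contains the proof.

### 5.2 Convergence Analysis

Client sampling and privacy noise enter through

$$\Psi=\frac{h\omega\chi_K}{T}+\frac{\kappa^2D\Lambda}{N^2\varepsilon^2}\Big(1+\frac{h\varepsilon}{q^2T}\Big).$$

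**Theorem 5.2 (Convergence of FedPTA).** *Let Assumption 3.1 hold. For every allocation family, every $k\ge1$, and every $\gamma\in(0,1]$ with $\gamma T\ge Ch^3\omega$,*

$$\mathbb E\|\nabla F(\hat w)\|^2\le\underbrace{(1+\gamma)\,\mathbb E\,\tau(\hat w)^2}_{\text{allocation residual}}+\underbrace{\frac{Ch^3\omega L\Delta}{\sqrt\gamma\,T}}_{\text{rounds}}+\underbrace{C(L\Delta G\Psi)^{2/3}+CG^2\Psi}_{\text{sampling and privacy}}.\tag{6}$$

The residual is measured against the best allocation at each iterate separately. Call the parameters *regular* if $k\ge\log(KT)$ and $q^2T\ge h\varepsilon$. The privacy part of $\Psi$ is then $O(D\Lambda/(N\varepsilon)^2)$, with no further logarithm.

**Corollary 5.3.** *Let Assumption 3.1 hold.*

*(a) Suppose $\|\nabla F\|_{\mathcal C}^2\ge\mu\|\nabla F\|^2$ everywhere, where $0<\mu\le1$. For $\gamma=\mu/2$, the residual in (6) can be dropped after multiplying the other terms by $2/\mu$.*

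*(b) Suppose the parameters are regular, $L\Delta\le G^2$, $G/K\le\alpha\le L\Delta/G$, and $\tau\le\alpha/4$ everywhere. With $\gamma=1$, we have $\mathbb E\|\nabla F(\hat w)\|^2\le\alpha^2/4$ whenever*

$$T\ge Ch^3\Big(1+\frac Dk\Big)\frac{L\Delta}{\alpha^2},\qquad \frac{N^2\varepsilon^2}{\Lambda}\ge C\,\frac{DL\Delta G}{\alpha^3}.\tag{7}$$

By (a), it suffices that some allocation carries a constant fraction of the gradient energy. For (b), the sparsity need not be known: one can use the largest $s$ permitted by (7). Appendix B.3 proves both results.

### 5.3 Limits of Adaptive Allocation

**Theorem 5.4 (Lower Bounds).** *Let $L\Delta\le G^2$, and fix a shared release protocol. Let $0<\alpha\le cL\Delta/G$ and $\ell_*=\log(2TNQ(1+\varrho)L\Delta/\alpha^2)$. Suppose $\mathcal C$ contains a subspace of dimension $D_0\ge\ell_*^C$. If the protocol attains $\mathbb E\|\nabla F(\hat w)\|^2\le\alpha^2/4$ on every instance satisfying Assumption 3.1 with $\tau\equiv0$, then:*

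*(a) $T\ge\ell_*^{-C}(1+D_0/k)L\Delta/\alpha^2$.*

*(b) $N^2\varrho\ge cD_0L\Delta G/\alpha^3$, provided $\alpha\ge G/K$.*

*Separately, for every protocol and family:*

*(c) If $d\ge N^2\varrho$ and $0<\tau_0\le\sqrt{2L\Delta/3}$, some instance with $\tau\le\tau_0$ has $\mathbb E\|\nabla F(\hat w)\|^2\ge(1-e^{-d/16})\tau_0^2$.*

We can take $D_0\asymp D$ for blocks with $m\ge\log(eB/s)$, for low rank updates, and for $\mathbb R^d$. In these cases, at budget $\varrho\asymp\varepsilon^2/\Lambda$, the client requirement in (7) is optimal up to a constant. The round requirement is optimal up to logarithms. Part (c) shows that the residual coefficient cannot be lowered below one. Taking $\mathcal C=\mathbb R^d$ in (a) shows that no allocation rule avoids the $d/k$ slowdown on unstructured problems. Appendices B.4–B.6 contain the proof.

## 6 CONCLUSION

Selecting the support after perturbation gives the variance-reduced privacy rate at the dimension of the allocation family. The price is the gradient energy outside the best allocation, which is unavoidable in high dimension.

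Several limitations remain. FedPTA multiplies by a dense $k\times d$ matrix, and we have not tested it experimentally. We do not prove that the sampling term is optimal when $K<G/\alpha$. The lower bounds apply to Definition 3.2, not to every DP mechanism.

## A OVERVIEW OF THE FEDPTA FRAMEWORK

Let $c_0>0$ be a small absolute constant, fixed in Appendix B.3.

**Algorithm 1 (FedPTA).**

1. Set $u=\lceil\gamma^{-1/2}\rceil$ and $S_*=(L\Delta/(G\Psi)^2)^{1/3}$.
2. Let $S$ be the largest power of two not exceeding $\min\{c_0T/(h^3\omega u),\max(1,S_*)\}$.
3. If $S\Psi>c_0$, return $w^0$.
4. Let $2^H$ be the largest power of two not exceeding $\min\{S,c_0/(S\Psi)\}$.
5. For $t=0,\dots,S-1$, obtain $\hat x^t$ from (2)–(4), form $v^t$, and apply (5).
6. Return a uniformly chosen element of $w^0,\dots,w^{S-1}$.

For $C\ge4/c_0$, the hypothesis of Theorem 5.2 gives $c_0T\ge h^3\omega u^2$. In particular, $S\ge1$.

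## B THEORETICAL PROOFS

### B.1 Proof of Theorem 5.1

We use the following case of the subsampling theorem of Bun et al. (2018). Suppose a mechanism has RDP at most $\beta\rho$ at every order $\beta>1$, under replacement. Suppose also that $\rho,q\le0.1$ and $\log(1/q)\ge3\rho(2+\log_2(1/\rho))$. Run on a uniform fraction $q$ of the records, sampled without replacement, it has RDP at most $13q^2\beta\rho$ for $1<\beta<\log(1/q)/(4\rho)$.

Condition on earlier releases and the current matrix. The bound $b_t$ is then fixed. If $b_t=0$, the release is zero. Otherwise, (2) is a subsampled Gaussian mechanism with $\rho=1/(2\sigma_\ell^2)$.

Since $\sigma_\ell^2\ge2\beta\ge6$, the cited theorem applies when $q\le0.1$. When $q>0.1$, use the unamplified bound $\beta/(2\sigma_\ell^2)$. In both cases the round costs at most $50q^2\beta/\sigma_\ell^2$. The total is at most

$$\sum_{\ell=0}^H\frac Th\cdot\frac{50q^2\beta}{\sigma_\ell^2}\le\frac{\varepsilon}{7}\sum_{j\ge0}2^{-j/2}<\frac\varepsilon2.$$

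Conversion to DP adds $\Lambda/(\beta-1)=\varepsilon/2$. The same sum shows $\varrho\le\varepsilon^2/\Lambda$. ∎

### B.2 Second Moment of Residual Correction

**Lemma B.1.** *Let $\|x_i\|\le b$ and $x=N^{-1}\sum_ix_i$, and omit clipping from (2). Suppose $\vartheta=16\omega/n\le1$, and put $\mathcal V=16(\omega\chi_Kb^2+D\nu^2)/n$. Then*

$$\mathbb E\|\hat x-x\|_*^2\le2\vartheta\operatorname{dist}(x,\mathcal C_2)^2+8\vartheta^2\|x\|^2+9\mathcal V.$$

*Proof.* Fix $v$. Let $\bar x_r$ be the cohort mean in round $r$, and put $u_r=\bar x_r-v$. Sampling without replacement gives

$$\mathbb E\|\bar x_r-x\|^2\le\chi_Kb^2,\qquad \mathbb E\|u_r\|^2\le M:=\|x-v\|^2+\chi_Kb^2.$$

Given $u_r\ne0$, let $e=u_r/\|u_r\|$ and $a=A_re$. The restriction of $A_r$ to $e^\perp$ is independent of $a$. Hence we can write

$$(A_r^\top A_r-I)u_r=\frac{\|u_r\|\|a\|}{\sqrt k}Z_r+\xi_ru_r,\qquad \xi_r=\|a\|^2-1-\frac{\|a\|\langle e,Z_r\rangle}{\sqrt k},$$

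where $Z_r$ is an independent standard Gaussian vector. Given $u_r$, the scalar $\xi_r$ has mean zero and variance $3/k$.

Thus $\operatorname{Dec}(v)-x$ is a sum of four averages over independent rounds. The averages of $\bar x_r-x$ and $\xi_ru_r$ have Euclidean second moments at most $\chi_Kb^2/n$ and $3M/(kn)$. The averages of the $Z_r$ terms and of $A_r^\top z_r$ are each conditionally isotropic Gaussian. Their second moments in $\|\cdot\|_*$ are at most $DM/(kn)$ and $D\nu^2/n$. Since $1+(D+3)/k\le4\omega$,

$$\mathbb E\|\operatorname{Dec}(v)-x\|_*^2\le\vartheta\|x-v\|^2+\mathcal V.\tag{8}$$

Now let $e_1=\operatorname{Dec}_1(0)-x$, $v=\Pi_{\mathcal C_2}(x+e_1)$, $x^\circ=\Pi_{\mathcal C_2}x$, and $\rho=\|x-x^\circ\|$. Optimality of $v$ and the inclusion $v-x^\circ\in\mathcal C_4$ give

$$\|v-x\|^2-\rho^2\le2\langle e_1,v-x^\circ\rangle\le2\|e_1\|_*(\|v-x\|+\rho).$$

Therefore $\|v-x\|\le\rho+2\|e_1\|_*$. Applying (8) to the first batch yields $\mathbb E\|v-x\|^2\le2\rho^2+8\vartheta\|x\|^2+8\mathcal V$. Applying it conditionally to the second batch proves the lemma. ∎

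### B.3 Proof of Theorem 5.2

By (1), it suffices to bound $\mathbb E[\|\nabla F(\hat w)\|_{\mathcal C}^2-\gamma\tau(\hat w)^2]$. We repeatedly use

$$L\Delta/S_*=(S_*\Psi G)^2=(L\Delta G\Psi)^{2/3}.\tag{9}$$

If Algorithm 1 stops at step 3, then $\Psi>c_0$ or $S_*\Psi>c_0$. In either case (6) follows from $\|\nabla F\|\le G$. Assume henceforth that $S\Psi\le c_0$.

**Removing clipping.** Couple FedPTA with the run that never clips. Assumption 3.1 gives $\|x_i^t\|\le b_t$. By Gaussian concentration, each message exceeds its radius with conditional probability at most $e^{-k(\kappa-1)^2/2}=(KT)^{-3}$. The runs therefore differ with probability at most $(KT)^{-2}\le\Psi$, where we use $\varepsilon\le\Lambda$. The quantity of interest lies in $[-G^2,G^2]$, so its expectation changes by at most $2G^2\Psi$. We analyze the unclipped run.

**Descent.** Write $g^t=\nabla F(w^t)$, $p^t=\Pi_{\mathcal C}v^t$, $e^t=v^t-g^t$, and $\tau_t=\tau(w^t)$. Let $X,U,\mathcal E,\bar\tau^2$ be the averages over $t<S$ of

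$$\mathbb E\|g^t\|_{\mathcal C}^2,\qquad\mathbb E\|p^t\|^2,\qquad\mathbb E\|e^t\|_*^2,\qquad\mathbb E\tau_t^2,$$

respectively. They are finite by Lemma B.1 and induction on $t$. Smoothness and (1) give

$$L\big(F(w^t)-F(w^{t+1})\big)\ge\tfrac12\|p^t\|^2-\langle e^t,p^t\rangle\ge\tfrac14\|p^t\|^2-\|e^t\|_*^2.$$

Summing, and using $\|g^t\|_{\mathcal C}\le\|p^t\|+\|e^t\|_*$, we obtain

$$U\le4L\Delta/S+4\mathcal E,\qquad X\le8L\Delta/S+10\mathcal E.\tag{10}$$

**Residuals at checkpoints.** At a fixed level $\ell<H$, the intervals $[t^-,t)$ are disjoint and have length $2^\ell$. Also $b_t\le\sum_{i\in[t^-,t)}\|p^i\|$. Cauchy–Schwarz gives

$$\sum_{\ell(t)=\ell}\mathbb Eb_t^2\le2^\ell SU.\tag{11}$$

Next, $|\tau_{t+1}-\tau_t|\le\|p^t\|$. Averaging over a window of $j$ steps gives

$$\tau_t^2\le\frac2j\sum_{i=0}^{j-1}\tau_{t+i}^2+2j\sum_{i=0}^{j-1}\|p^{t+i}\|^2.$$

For $1\le j\le2^\ell$ and $\ell\le H$, the windows starting at multiples of $2^\ell$ are disjoint. Thus

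$$\sum_{t<S:\,2^\ell\mid t}\mathbb E\tau_t^2\le2S(\bar\tau^2/j+jU).\tag{12}$$

Let $x^t=N^{-1}\sum_ix_i^t$ and $\rho_t=\operatorname{dist}(x^t,\mathcal C_2)$. Below level $H$, we have $\rho_t\le\min\{b_t,\tau_t+\tau_{t^-}\}$. Use (11) if $2^\ell\le u$, and (12) with $j=u$ otherwise. At level $H$, use $\rho_t\le\tau_t$ and (12) with $j=\min(u,2^H)$. In all cases,

$$\frac1S\sum_{\ell(t)=\ell}\mathbb E\rho_t^2\lesssim\frac{\bar\tau^2}{u}+uU+\mathbf 1\{\ell=H\}\,2^{-H}\bar\tau^2.\tag{13}$$

**Tracking error.** The error $e^t$ sums the errors $\hat x^{t'}-x^{t'}$ along the chain $t,t^-,(t^-)^-,\dots$, with at most one term per level. A step of level $\ell$ occurs in exactly $2^\ell$ chains. Minkowski's inequality gives

$$\sqrt{\mathcal E}\le\sum_{\ell=0}^H\sqrt{\mathcal E_\ell},\qquad\mathcal E_\ell=\frac{2^\ell}S\sum_{\ell(t)=\ell}\mathbb E\|\hat x^t-x^t\|_*^2.$$

Put $\theta=16\omega/R$. Since $R\ge T/(4hS)$, the parameter choices imply

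$$h^2\theta\le64c_0/u,\qquad h^2\theta/S\le64c_0/u^2,\qquad2^HS\Psi\le c_0.\tag{14}$$

At level $\ell$, Lemma B.1 applies conditionally on the past with $\vartheta=2^{-\ell}\theta$. By (2), (4), and $\beta\le3\Lambda/\varepsilon$, its variance term satisfies $\mathcal V\lesssim2^{-\ell}2^{(H-\ell)/2}S\Psi b_t^2$.

Below level $H$, use $\|x^t\|\le b_t$, (11), and (13). At level $H$, use (13) and $\|x^t\|^2=\|g^t\|_{\mathcal C}^2+\tau_t^2$. This gives

$$\begin{aligned}\mathcal E_\ell&\lesssim\theta(\bar\tau^2/u+uU)+2^{(H+\ell)/2}S\Psi U\qquad(\ell<H),\\ \mathcal E_H&\lesssim\theta(\bar\tau^2/u+uU+2^{-H}\bar\tau^2)+\theta^2(X+\bar\tau^2)+2^{-H}S\Psi G^2.\end{aligned}$$

Sum the square roots. The terms containing $2^{(H+\ell)/2}$ form a geometric series, and there are at most $h$ levels. By (14),

$$\mathcal E\lesssim c_0(\bar\tau^2/u^2+U+X)+h^2\theta2^{-H}\bar\tau^2+2^{-H}S\Psi G^2.\tag{15}$$

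If $2^H=S$, the last two terms are $O(c_0\bar\tau^2/u^2+\Psi G^2)$. Otherwise $2^{-H}\le2S\Psi/c_0$. Using $2^{-H}/u\le u^{-2}+4^{-H}$ and $\bar\tau\le G$, they are then $O(c_0\bar\tau^2/u^2+(S\Psi G)^2/c_0)$.

**Conclusion.** The implied constants in these estimates do not depend on $c_0$. Substitute (10) into (15), and choose $c_0$ small enough to absorb $\mathcal E$ and to make the final coefficient of $\bar\tau^2/u^2$ at most one. Then

$$X\le\bar\tau^2/u^2+C\big[L\Delta/S+(S\Psi G)^2+\Psi G^2\big].$$

The choice of $S$ gives $L\Delta/S\lesssim h^3\omega uL\Delta/T+L\Delta/S_*$ and $(S\Psi G)^2\le\Psi G^2+(S_*\Psi G)^2$. Equation (9) and $\gamma^{-1/2}\le u\le2\gamma^{-1/2}$ yield (6). ∎

*Proof of Corollary 5.3.* For (a), use $\tau^2\le(1-\mu)\|\nabla F\|^2$ and $(1+\mu/2)(1-\mu)\le1-\mu/2$. For (b), $\alpha^2\le L\Delta$, so Theorem 5.2 applies. Its first term is at most $\alpha^2/8$. Since $\chi_K\le\alpha/G$, (7) makes $L\Delta G\Psi/\alpha^3$ as small a constant as desired. Since $\alpha\le L\Delta/G$, the same holds for $G^2\Psi/\alpha^2$. The round term is controlled directly by (7). ∎

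### B.4 Hard Instances

Notation introduced below is local to the lower bound. We build a *lock*, whose gradient stays large until a sequence of hidden unit vectors, called *keys*, has been found.

Fix smooth functions with bounded first and second derivatives as follows.

- $\psi_0,\psi:\mathbb R\to[0,1]$ are nondecreasing. They rise from $0$ to $1$ on $[1/4,1/2]$ and $[1/2,1]$, respectively.
- $\phi\ge0$ is nondecreasing and constant on each side of $[-19,2]$, with $\phi'\ge27$ on $[-18,1]$.
- $\pi\ge0$ is supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\pi(t-j)=1$. The function $\tilde\pi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and is supported in $[-5/4,5/4]$.
- $\eta$ is convex, equal to $-t$ for $t\le-2$ and to $t+2$ for $t\ge0$.
- $\zeta:\mathbb R^n\to[0,1]$ is radially nonincreasing, equal to $1$ for $\|x\|\le18$ and to $0$ for $\|x\|\ge19$.
- $\Gamma$ is radially nondecreasing, vanishes for $\|x\|\le17$, and has slope $3$ for $\|x\|\ge18$.

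A lock is a triple $(A,W,O)$ of nonnegative functions, where $A$ does not depend on the keys. At depth zero there are no variables or keys, and $(A,W,O)=(0,0,1)$.

A lock of the next depth has a scale $\lambda\ge1$, keys $\theta_1,\dots,\theta_J\in\mathbb R^n$, and sublocks $(A',W_j',O_j')$ for $0\le j<J$. The sublocks have their own keys and must satisfy $W_j'\le\lambda$. The coordinates are $(\lambda t,\lambda x,z_0,z_1,z_2)$, with $t\in\mathbb R$ and $x\in\mathbb R^n$. Sublock $j$ is evaluated at $z_{j\bmod3}$. Put $y_j=\langle\theta_j,x\rangle$, and $y_j=2$ for $j\le0$. Define

$$\begin{aligned}A&=\lambda\big(a\eta(t)+\Gamma(x)\big)+\textstyle\sum_{i=0}^2A'(z_i),\qquad O=\zeta(x)\psi(y_J),\\ W&=\zeta(x)\Big[a\lambda(\eta(t)+t)\sum_{j\le J}\pi(t-j)\psi(y_j)+\sum_{j=0}^J\tilde\pi(t-j)\psi_0(y_j)E_j\Big],\\ E_j&=\lambda\phi(y_{j-1})+\lambda\phi(y_j)+\mathbf 1\{j<J\}\big(W_j'+\lambda O_j'\phi(y_{j+1})\big),\end{aligned}$$

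where $a=1+3\sup|\tilde\pi'|\,(3\sup\phi+1)$. The $t$-derivative of the second sum in $W$ has magnitude at most $(a-1)\lambda$. We call $\lambda O_j'\phi(y_{j+1})$ the *hint* for $\theta_{j+1}$.

**Lemma B.2.** *Suppose distinct keys have inner products at most $1/15$ in magnitude. For every $\mu\ge0$, we have $\|\nabla(A-W-\mu O)\|\ge1$ wherever $O<1$.*

*Proof.* We use induction on depth. The claim is vacuous at depth zero. Write $f=A-W-\mu O$ and $W+\mu O=\zeta V$. The function $V\ge0$ is nondecreasing in each $y_l$, and its derivative $\partial_lV$ in $y_l$ vanishes for $y_l\ge2$.

At fixed $t$, at most six of $y_1,\dots,y_J$ occur in $V$. Let $p$ be three times the sum of the corresponding keys. Then $\|p\|\le9$, and $\langle\theta_l,p\rangle\ge2$ for each of them. The direction $v=p-x$ decreases $\|x\|$ whenever $\|x\|\ge17$. Therefore

$$\partial_vf\le\lambda\,\partial_v\Gamma-\zeta\sum_{l:\,y_l\le1}\partial_lV,\qquad\partial_v\Gamma\le0.\tag{16}$$

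If $\|x\|\ge18$, then $\partial_v\Gamma\le-3(\|x\|-9)\le-\|v\|$, which proves the claim.

Otherwise $\zeta=1$ and $\|v\|\le27$, and $O<1$ forces $y_J<1$. Let $\mathcal J=\{j\le J:|t-j|<1\}$. There are three cases.

1. *All $j\in\mathcal J$ have $y_j\le1/2$.* Then $t\ge1$, and the first sum in $W$ vanishes together with its $t$-derivative. Hence $\partial_tf\ge a\lambda-(a-1)\lambda=\lambda$.

2. *$\mathcal J$ is nonempty and all $j\in\mathcal J$ have $y_j\ge1$.* Then $J\notin\mathcal J$, so $t\le J-1$. The first sum equals $1$ and has zero $t$-derivative. Hence $\partial_tf\le-\lambda$.

3. *Some $j,l\in\mathcal J$ have $y_j>1/2$ and $y_l<1$.* Then $l\ge1$, $|j-l|\le1$, and $\tilde\pi(t-j)\psi_0(y_j)=1$. If $l\le j$, or if $l=j+1$ and $O_j'=1$, then $\partial_lV\ge27\lambda$, and (16) applies. Otherwise $l=j+1$ and $O_j'<1$. The gradient in $z_{j\bmod3}$ is then $\nabla(A'-W_j'-\lambda\phi(y_{j+1})O_j')$, which has norm at least one by induction.

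Dividing the $t$ and $x$ derivatives by $\lambda$ gives the claim in the actual coordinates. ∎

**Clients.** Number all $M$ keys recursively in the order: sublock $0$, $\theta_1$, sublock $1$, $\theta_2$, and so on, ending with $\theta_J$. Choose two disjoint groups of $pN$ clients each. One group *holds* the odd keys, and the other holds the even keys.

A client multiplies the hints for its keys by $1/p$ and all other hints by zero. Its loss $f_i$ is the resulting $A-W$. Since $W$ is affine in these multipliers, the average loss is the original $f=A-W$. Each client can store its loss as one example, so local minibatch methods are covered as well.

**Lemma B.3.** *(a) At depth one with $\lambda=1$, we have $M=J$ and $f(0)-\inf f\lesssim J$. All client gradients and Hessians have norm $O(J+1/p)$.*

*(b) For $1/p\le3$ and every integer $M_0\ge2$, there is a lock with $M_0\le M\le2M_0$ keys and dimension at most $Pn$, where $P=(\log(8M_0))^C$. It satisfies $f(0)-\inf f\le PM$, $\|\nabla^2f_i\|\le P$, and $\|\nabla f_i\|\le P\sqrt M$.*

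*Proof.* Near any point, each sum in $W$ has at most three nonzero terms. Also $0\le\eta(t)+t\le2J+4$ on the support of the first sum. This proves (a).

For (b), define $[g]_\lambda=\sup|g|+\lambda\sup\|\nabla g\|+\lambda^2\sup\|\nabla^2g\|$. The product rule gives $[g_1g_2]_\lambda\le2[g_1]_\lambda[g_2]_\lambda$. For a large integer constant $C_1$, choose the parameters at depth $r$ by

$$\lambda_0=\lambda_1=1,\quad J_1=2,\quad\lambda_{r+1}=C_1J_r\lambda_r,\quad J_{r+1}=(C_1J_r)^2.$$

We claim that $[W]_{\lambda_r}\le\lambda_{r+1}$ at depth $r$, for all multipliers in $[0,3]$. This also verifies the requirement $W_j'\le\lambda$ at the next depth.

We always have $[O]_{\lambda_r}\lesssim1$. The first part of $W$ has $[\cdot]_{\lambda_r}\lesssim J_r\lambda_r$. By induction, the second has $[\cdot]_{\lambda_{r-1}}\lesssim\lambda_r$. Since $(\lambda_r/\lambda_{r-1})^2\le J_r$, it also has $[\cdot]_{\lambda_r}\lesssim J_r\lambda_r$. These implied constants do not depend on $C_1$, which proves the claim.

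At the top depth only, allow any $1\le J\le J_r$. Then $M=J(M'+1)\ge JJ_1\cdots J_{r-1}$, where $M'$ counts the keys of one sublock. The same estimates give

$$\sup W\le C_1J\lambda_r\le C_1^rM,\qquad\|\nabla^2W\|\le\lambda_{r+1}/\lambda_r^2=2C_1^r.$$

Since $W\ge0$, we have $\|\nabla W\|^2\le2\sup\|\nabla^2W\|\sup W$. Moreover, $A(0)\lesssim3^r\lambda_r$, the first two derivatives of $A$ are $O(3^r)$, and the dimension is at most $3^rn$. The gap is at most $A(0)+\sup W$.

Take the least $r$, and then the least $J$, for which $M\ge M_0$. Then $M'<M_0$, so $M\le2M_0$. Since $J_r\ge2^{2^{r-1}}$, we have $r=O(\log\log(8M_0))$. All the exponential factors in $r$ are therefore at most $P$. ∎

### B.5 Information Needed per Key

Let $n_t$ count the sampled clients from the two groups in round $t$. Define

$$a_t=\frac{n_t}{2\sigma_t},\qquad\iota_t=\min\{a_t^2,\;1+k\log(1+a_t^2)\}.$$

**Lemma B.4.** *Let $n\ge C\log(2MTKQ)$. Suppose a shared release protocol outputs a point with $\|\nabla f\|<1$ with probability at least $3/4$, for every choice of keys. Then $T\ge M$ and $\mathbb E\sum_t\iota_t\ge cn(M-1)$.*

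*Proof.* Draw the keys independently and uniformly from the unit sphere. We use the cap bound $\Pr(\langle\theta,e\rangle\ge b)\le e^{-nb^2/2}$ for unit $e$ and $b\ge0$. It shows that the hypothesis of Lemma B.2 fails with probability at most $M^2e^{-n/450}$.

A point *hits* a key $\theta$ if the variable $x$ read by that key satisfies $\|x\|\le19$ and $\langle\theta,x\rangle\ge1/4$. A point independent of $\theta$ hits it with probability at most $e^{-c_1n}$, where $c_1=1/(2\cdot76^2)$. An output that misses key $M$ has $O=0$.

**Locality.** Obtain $W^{(i)}$ by replacing $\psi_0(y)$, $\psi(y)$, and $\phi(y)$ with zero for every key numbered above $i$. Suppose a point hits no such key, and key $i+1$ has multiplier zero. We claim that $W=W^{(i)}$ near that point.

Summands indexed by a key $\theta_j$ numbered above $i$ vanish there. In the other summands, induction on depth handles $W_j'$. The hint for $\theta_{j+1}$ is unchanged if that key's number is at most $i$, and has multiplier zero if the number is $i+1$. If the number is larger, the last key of sublock $j$ is numbered above $i$, so $O_j'$ vanishes near the point. This proves the claim.

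**Phases.** Condition on the cohorts and on all protocol randomness except the Gaussian noise. Split the rounds into consecutive phases, ending a phase as soon as its sum of $\iota_t$ exceeds $c_1n/2$. The number of phases satisfies

$$\mathcal P\le\min\Big\{T,\;1+\frac{2}{c_1n}\sum_t\iota_t\Big\}.\tag{17}$$

Suppose $\mathcal P<M$. Define a censored run as follows. In phase $i$, holders of key $i$ query $A-W^{(i)}$, and other clients query $A-W^{(i-1)}$, each with its own multipliers. By locality, the real and censored runs agree unless, in some phase $i$ of the censored run, one of the following occurs:

1. some query hits a key numbered above $i$;
2. a query of a nonholder hits key $i$.

Keys above $i$ are independent of the censored run through phase $i$. Hence the first event, together with the event that the output hits key $M$, has total probability at most $(TKQ+1)Me^{-c_1n}$.

**Change of measure.** For the second event, fix $i$. Condition further on the earlier keys and the releases before phase $i$. Key $i$ remains uniform. The queries and messages of nonholders are now functions of the preceding releases of this phase.

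Rounds with $C_t=0$ reveal nothing. In any other round, subtract the nonholders' contribution and divide by the noise scale. The release then has conditional law $\mathcal N(m_t,I_k)$ with $\|m_t\|\le a_t$.

Against $\mathcal N(0,I_k)$, its likelihood ratio has second moment at most $e^{a_t^2}$. Against $\mathcal N(0,(1+a_t^2)I_k)$, completing the square bounds the ratio pointwise by $e^{1/2}(1+a_t^2)^{k/2}$. The better of these reference laws gives second moment at most $e^{\iota_t}$.

The last release of the phase affects none of its queries. The joint likelihood ratio of the earlier releases has second moment at most $e^{c_1n/2}$. Under the reference law, nonholder queries are independent of key $i$. Cauchy–Schwarz therefore bounds the second event by $(TKQe^{-c_1n/2})^{1/2}$ per phase.

For large $C$, all these failure probabilities sum to at most $1/4$. By Lemma B.2, success has probability at most $\Pr(\mathcal P\ge M)+1/4$. Thus $\Pr(\mathcal P\ge M)\ge1/2$, and (17) gives both conclusions. ∎

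### B.6 Proof of Theorem 5.4

For (a) and (b), place the lock in the given subspace of $\mathcal C$, centered at $w^0$. Extend it constantly in orthogonal directions, and set $F_i=\alpha\xi f_i(\cdot/\xi)$ for a scale $\xi>0$. Then $\tau\equiv0$. By Markov's inequality, the assumed accuracy gives the success probability required by Lemma B.4.

**(a)** Let $Y=L\Delta/\alpha^2\ge c^{-2}$. Put $P_*=(\log Y)^{C'}$ for a sufficiently large constant $C'$, and choose

$$M_0=\lfloor Y/(2P_*^2)\rfloor,\qquad n=\lfloor D_0/P_*\rfloor,\qquad pN=\lfloor N/2\rfloor,\qquad\xi=\alpha P_*/L.$$

For small $c$, we have $M_0\ge2$, and Lemma B.3(b) applies with $P\le P_*$. The losses are $L$-smooth. The gap is at most $\alpha^2P_*^2M/L\le\Delta$, and gradients have norm at most $\alpha P_*\sqrt M\le\sqrt{L\Delta}\le G$.

Since $a_t^2\le N^2\varrho$, we have $\iota_t\lesssim k\ell_*$. The condition $D_0\ge\ell_*^C$ lets us apply Lemma B.4. It gives $T\ge M$ and $T\gtrsim nM/(k\ell_*)$, proving (a).

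**(b)** Use a lock of depth one with $\lambda=1$ and $n=D_0-1$. For a small constant $c'$, choose

$$\xi=G/L,\qquad J=\lfloor c'L\Delta/(G\alpha)\rfloor,\qquad pN=\lceil N\alpha/(c'G)\rceil.$$

If $c\le c'/4$, then $J\ge2$ and $1/K\le p\le2\alpha/(c'G)\le1/2$. Also $J+1/p\le2c'G/\alpha$, so Lemma B.3(a) verifies Assumption 3.1.

The count $n_t$ is hypergeometric with mean $2pK$. Hence $\mathbb En_t^2\le4p^2K^2+2pK\le6p^2K^2$. Lemma B.4 gives

$$nJ\lesssim\sum_t\mathbb Ea_t^2\le\tfrac32p^2N^2\varrho.$$

Substituting $J$ and $p$ proves (b).

**(c)** Draw a uniform unit vector $\theta\in\mathbb R^d$, and put $r(w)=\|w-w^0-2\tau_0\theta/L\|$. Give every client the loss equal to $Lr^2/2$ for $r\le\tau_0/L$, and to $\tau_0r-\tau_0^2/(2L)$ otherwise. Its gap is $3\tau_0^2/(2L)\le\Delta$, and $\tau\le\|\nabla F\|\le\tau_0\le G$.

The gradient norm equals $\tau_0$ unless the direction of $\hat w-w^0$ has inner product at least $\sqrt3/2$ with $\theta$. If all releases were pure noise, this would have probability at most $e^{-3d/8}$. The likelihood ratio against that law has second moment at most $\exp(\sum_tK^2/(4\sigma_t^2))=e^{N^2\varrho/4}\le e^{d/4}$. Cauchy–Schwarz bounds the true probability by $e^{-d/16}$. Some fixed $\theta$ therefore satisfies (c). ∎
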